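Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF THE HYPERCYLINDER CRITERION FOR THE PATTERN RECOGNITION ALGORITHM "CORE-n"

**Abstract.** Zheligovsky and Schwarz showed that the classes recognizable by the algorithm "Core-1" are cut out by hypercylinders with semiaxes $\rho$ and $\sqrt2\rho$, and that every such classification of the whole hypercube is self-recognizable by "Core-$n$" for all $n$. We give a short self-contained proof of this theorem. It rests on counting the edges that join the two classes, and one explicit choice of the free parameters serves for all non-trivial hypercylinders.

## 0. Introduction.

The algorithm "Core-$n$" (Bongard, 1967) classifies binary vectors by a vote of short conjunctions. It is best known for its use in locating earthquake-prone areas (Gelfand et al., 1976). The geometry of the resulting classifications was studied by Zheligovsky & Schwarz (1997), whose central result, Theorem 6, answers two questions:

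*i.* What shape can a class produced by Core-1 have?

*ii.* Can each classification of this shape be recovered from itself, even when longer conjunctions take part in the vote?

The second question is the harder one, since the voting conjunctions cannot be chosen at will: they are selected only through thresholds on their frequencies.

The original proof, the only one we know of, settles *i* by sorting the coordinates into 16 sets. For *ii* it removes several special cases and distributes the rest among four lemmas. These use different values of the parameters, inequalities between double sums of binomial coefficients, and two earlier theorems.

The proof below needs none of this. It gives the two classes different tasks according to their size. The *larger* class selects the conjunctions satisfied by more than half of its vectors; no conjunction of length two or more can qualify. The *smaller* class selects its most frequent conjunctions; a longer one qualifies only if it holds on the entire class, and then it is harmless. Ideas taken from earlier work are identified in Section 2.

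### 0.1. The algorithm and the notation.

Let $O$ be a non-empty subset of the hypercube $X^M=\{0,1\}^M$. The coordinates $p=1,\dots,M$ are called *descriptors*, and a partition $O=C_1\sqcup C_2$ is called a *classification*. The case $O=X^M$ is that of *surjective coding*.

**Definition 1.** A *pattern* $\sigma$ of *rank* $k\ge1$ consists of $k$ pairs $(p,b)$ with distinct descriptors $p$ and with $b\in\{0,1\}$. A vector $\mathbf v$ *possesses* $\sigma$ if $\mathbf v_p=b$ for all of these pairs. A pattern of rank one is written simply as $(p,b)$.

The input of Core-$n$ is a *learning material* $L_1\subset C_1$, $L_2\subset C_2$ together with *free parameters* $A_1,R_1,A_2,R_2,\Delta$. Let $N_i(\sigma)$ be the number of vectors of $L_i$ possessing $\sigma$. The algorithm forms two lists,

$$\mathcal S^i=\{\sigma\mid \operatorname{rank}\sigma\le n,\ \ N_i(\sigma)\ge A_i,\ \ N_{3-i}(\sigma)\le R_i\}\qquad(i=1,2).$$

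Let $E_i(\mathbf v)$ be the number of patterns of $\mathcal S^i$ possessed by $\mathbf v$. A vector $\mathbf v\in O$ is put into the first class when $E_1(\mathbf v)-E_2(\mathbf v)\ge\Delta$, and into the second class otherwise. Clearly $\Delta$ may be taken to be an integer.

**Definition 2.** A classification is *recognizable* by Core-$n$ if the algorithm returns it for some learning material and some free parameters. It is *self-recognizable* if this can be achieved with $L_1=C_1$, $L_2=C_2$.

**Remark 1.** Both properties survive an interchange of the values 0 and 1 of any descriptor. They also survive an interchange of the classes: exchange $(L_1,A_1,R_1)$ with $(L_2,A_2,R_2)$ and replace $\Delta$ by $1-\Delta$.

## 1. The criterion for recognition of hypercylinders.

**Definition 3.** Let $\mathbf c\in X^M$ and let $p_1,\dots,p_m$ be distinct descriptors. The set

$$\Big\{\mathbf v\in X^M\ \Big|\ \sum_{s=1}^m\frac{(\mathbf v_{p_s}-\mathbf c_{p_s})^2}{a_s^2}\le1\Big\}$$

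is a *hypercylinder* with *semiaxes* $a_s>0$. We call it *admissible* if, for some $\rho>0$, every semiaxis equals $\rho$ or $\sqrt2\rho$.

**Remark 2.** Multiplication by $t=2\rho^2$ shows that the admissible hypercylinders are precisely the subsets of $X^M$ defined by

$$\sum_{p=1}^M w_p(\mathbf v_p-\mathbf c_p)^2\le t,\qquad w_p\in\{0,1,2\},\quad t>0.\tag{1}$$

A hypercylinder contains $\mathbf c$, which is why an empty class is left out of part *i* below.

**Theorem** (Zheligovsky & Schwarz, 1997).

*i.* If a classification $O=C_1\sqcup C_2$ is recognizable by Core-1, then each non-empty class is the intersection of $O$ with an admissible hypercylinder.

*ii.* If $O=X^M$ and one of the classes is an admissible hypercylinder, then the classification is self-recognizable by Core-$n$ for every $n$, $1\le n\le M$.

**Proof.**

*i.* By Remark 1 it suffices to consider $C_1\neq\emptyset$. For $n=1$,

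$$E_1(\mathbf v)-E_2(\mathbf v)=\sum_p g_p(\mathbf v_p),$$

where $g_p(b)\in\{-1,0,1\}$ is the net vote of the pattern $(p,b)$. Choose $\mathbf c_p\in\{0,1\}$ maximizing $g_p$. Then $g_p(\mathbf v_p)=g_p(\mathbf c_p)-w_p(\mathbf v_p-\mathbf c_p)^2$ with $w_p\in\{0,1,2\}$. Since the votes and $\Delta$ are integers, $\mathbf v\in O$ lies in $C_1$ exactly when it satisfies the inequality (1) with $t=\sum_p g_p(\mathbf c_p)-\Delta+\frac12$. Here $t>0$, because $C_1\ne\emptyset$.

*ii.* If a class is empty, take $A_1=A_2=\infty$ and $\Delta=0$ or $1$. Assume from now on that both classes are non-empty, and let $L_i=C_i$.

On $X^M$ the square $(\mathbf v_p-\mathbf c_p)^2$ equals $\mathbf v_p$ or $1-\mathbf v_p$. Hence both the set (1) and its complement are defined by linear inequalities with coefficients $0,\pm1,\pm2$. Using Remark 1, number the classes so that $|C_1|\ge|C_2|$, and then interchange the values 0 and 1 of each descriptor that has a negative coefficient. This gives, for some integer $\delta$,

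$$C_1=\Big\{\mathbf v\in X^M\ \Big|\ \sum_p w_p\mathbf v_p\ge\delta\Big\},\qquad w_p\in\{0,1,2\},\qquad |C_1|\ge2^{M-1}.\tag{2}$$

In particular the classification is *monotone*: a vector of $C_2$ stays in $C_2$ when one of its components is set to 0.

Let $d_p$ be the number of edges of the hypercube that are parallel to the $p$-th axis and have their ends in different classes. On such an edge the end with $\mathbf v_p=1$ lies in $C_1$. Every other edge in this direction gives a single class one vector with $\mathbf v_p=0$ and one with $\mathbf v_p=1$. Therefore

$$\begin{aligned}
N_1(p,1)&=\tfrac12(|C_1|+d_p), & N_1(p,0)&=\tfrac12(|C_1|-d_p),\\
N_2(p,0)&=\tfrac12(|C_2|+d_p), & N_2(p,1)&=\tfrac12(|C_2|-d_p).
\end{aligned}\tag{3}$$

Both classes being non-empty, $d=\max_p d_p$ is positive. Put

$$\mathcal P=\{p\mid d_p>0\},\qquad \mathcal Q=\{p\mid d_p=d\}\subset\mathcal P.$$

**Lemma.** The weights $w_p$ and the integer $\delta$ in (2) can be chosen so that $w_p=2$ on $\mathcal Q$, $w_p=1$ on $\mathcal P\setminus\mathcal Q$, and $w_p=0$ outside $\mathcal P$.

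**Proof.** The class of a vector does not depend on its components outside $\mathcal P$, so their weights may be replaced by 0. The weights on $\mathcal P$ are necessarily positive.

Suppose first that every transposition of two descriptors from $\mathcal P$ preserves $C_1$. Then $\mathcal Q=\mathcal P$, and the class of $\mathbf v$ depends only on $\sum_{p\in\mathcal P}\mathbf v_p$. The dependence is monotone, so (2) holds with $w_p=2$ on $\mathcal P$ and a suitable $\delta$.

Suppose now that the transposition of some $p,q\in\mathcal P$ does not preserve $C_1$. Their weights must differ, say $w_p=2$ and $w_q=1$. The transposition fixes the vectors with $\mathbf v_p=\mathbf v_q$, and by (2) it gives an injection

$$\{\mathbf v\in C_1\mid \mathbf v_p=0,\ \mathbf v_q=1\}\longrightarrow\{\mathbf v\in C_1\mid \mathbf v_p=1,\ \mathbf v_q=0\}.$$

This injection is not onto, for otherwise $C_1$ would be preserved. Hence $N_1(p,1)>N_1(q,1)$, that is, $d_p>d_q$. By symmetry, descriptors of equal weight have equal edge counts. Thus $\mathcal Q$ consists exactly of the descriptors of weight 2. $\triangleright$

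Fix the weights and $\delta$ as in the Lemma, and run Core-$n$ with

$$A_1=\big\lfloor\tfrac12|C_1|\big\rfloor+1,\qquad A_2=\tfrac12(|C_2|+d),\qquad R_1=R_2=\infty.\tag{4}$$

*The first list.* A pattern of rank two or more is possessed by at most $2^{M-2}\le\frac12|C_1|<A_1$ vectors. Together with (3) this gives $\mathcal S^1=\{(p,1)\mid p\in\mathcal P\}$.

*The second list.* By (3), the patterns of rank one in $\mathcal S^2$ are $(p,0)$, $p\in\mathcal Q$, and for each of them $N_2(p,0)=A_2$. We claim that any other $\sigma\in\mathcal S^2$ is possessed by all vectors of $C_2$.

Each pair in $\sigma$ is at least as frequent in $C_2$ as $\sigma$, and so itself belongs to $\mathcal S^2$. Thus $\sigma$ contains $(p,0)$ and $(q,0)$ for two distinct $p,q\in\mathcal Q$. Since $N_2(\sigma)\ge A_2=N_2(p,0)=N_2(q,0)$,

$$\text{every }\mathbf v\in C_2\text{ with }\mathbf v_p=0\text{ or }\mathbf v_q=0\text{ possesses }\sigma.\tag{5}$$

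Take any $\mathbf v\in C_2$ and set its $p$-th component to 0. The resulting vector lies in $C_2$ by monotonicity, and possesses $\sigma$ by (5). Its $q$-th component, which is $\mathbf v_q$, is therefore 0. By (5) again, $\mathbf v$ possesses $\sigma$, as claimed.

*The vote.* Let $\mathcal S^2$ contain $r\ge0$ patterns of rank two or more, and let $\mathbf v$ possess $h(\mathbf v)$ of them. Then $h\le r$ on $C_1$, while $h=r$ on $C_2$. By the Lemma,

$$E_1(\mathbf v)-E_2(\mathbf v)=\sum_{p\in\mathcal P}\mathbf v_p-\sum_{p\in\mathcal Q}(1-\mathbf v_p)-h(\mathbf v)=\sum_p w_p\mathbf v_p-|\mathcal Q|-h(\mathbf v).$$

Take $\Delta=\delta-|\mathcal Q|-r$. By (2), the right hand side is at least $\Delta$ on $C_1$ and less than $\Delta$ on $C_2$. The algorithm thus returns $C_1\sqcup C_2$. $\triangleright$

**Remarks.**

3\. The parameters (4) do not depend on $n$. Only $\Delta$ may do so, through $r$. No pattern belongs to both lists, since $\mathcal S^1$ prescribes only ones and $\mathcal S^2$ only zeroes.

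4\. Any pattern satisfies $N_1(\sigma)+N_2(\sigma)\le2^{M-1}$. Hence the finite values $R_i=2^{M-1}-A_i$ produce the same lists as (4).

**Example.** Let $M=4$ and $C_1=\{\mathbf v\mid 2\mathbf v_1+2\mathbf v_2+\mathbf v_3+\mathbf v_4\ge2\}$, so that $C_2=\{0000,\,0010,\,0001\}$. Then $d_1=d_2=3$, $d_3=d_4=1$, and (4) gives $A_1=7$, $A_2=3$. The first list consists of the four patterns $(p,1)$. The second consists of $(1,0)$, $(2,0)$ and, for $n\ge2$, the pattern $\{(1,0),(2,0)\}$. The classification is recovered with $\Delta=0$ for $n=1$ and with $\Delta=-1$ for $n\ge2$.

## 2. Relation to earlier work.

No outside result is used in Section 1, but several of its ideas are borrowed. Two come from Zheligovsky & Schwarz (1997). Their Lemma 1 produces the weight 2 by giving a descriptor one vote in each list. Case *iii* in the proof of their Theorem 3 observes that patterns common to a whole class do not spoil recognition.

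The numbers $|C_1|$ and $N_1(p,1)$ are the Chow parameters of the threshold function (2) (Chow, 1961; Winder, 1971), and $d_p$ is the swing count of Banzhaf (1965). The transposition argument in the Lemma is the classical reason why these numbers follow the desirability order of Isbell (1958). The Lemma says, in effect, that the weights 0, 1, 2 can be read off from the order of the numbers $d_p$. For general threshold functions, ranks of the Chow parameters are used as heuristic trial weights by Gowda (2026, Section 5).

What the present proof adds is the choice (4), which ties the role of a class to its size, and the argument based on (5). Together they deal with all patterns of higher rank at once, and replace the binomial estimates and the case analysis of the original proof.
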